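# HOW MANY MAPPINGS MUST ACT TOGETHER? A HELLY-TYPE CONVERGENCE THEOREM FOR FIXED POINT AND EQUILIBRIUM PROBLEMS IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

The double inertial subgradient extragradient algorithm of Wang, Yao and Yin handles countably many demicontractive mappings by eventually using each of them at every step. We ask how many mappings have to be used together when the order of use is otherwise arbitrary. In $\mathbb R^d$, under the same assumptions on the bifunction and the mappings, we prove convergence whenever every set of at most $2d-1$ mappings is used together often enough. For $d\ge2$, no number below $\max\{d+1,2d-2\}$ works, even for half-spaces. This is the exact number when the equilibrium set and the fixed point sets are cones with a common vertex. For general sets, the two bounds agree if $d=2$ and differ by one if $d\ge3$. In infinite dimensions no number works. The results also hold without the viscosity and inertial terms, and give a convergence criterion for products of countably many projections.

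**Keywords:** equilibrium problem, fixed point problem, demicontractive mapping, control sequence, Helly-type theorem, positive basis.

**MSC2020:** 47J25, 47H09, 52A35, 65K15, 90C25.

## 1. Introduction

Consider a closed convex set $C$ in a real Hilbert space $H$, a bifunction $f:H\times H\to\mathbb R$, and multivalued mappings $T_1,T_2,\dots$ on $H$. We look for $q\in C$ such that

$$f(q,y)\ge0\quad(y\in C),\qquad q\in T_iq\quad(i\ge1).\tag{1}$$

Let $\Omega$ be the set of these points.

For pseudomonotone $f$ and $\kappa$-demicontractive $T_i$, Jolaoso and Aphane [10] and Wang, Yao and Yin [15] solve (1) by inertial viscosity methods. An extragradient step produces a point $w_n$, which is then replaced by

$$x_n=\gamma_{n,0}w_n+\sum_{i=1}^n\gamma_{n,i}y_{n,i},\qquad y_{n,i}\in T_iw_n.$$

The convergence theorem of [15] requires

$$\liminf_{n\to\infty}(\gamma_{n,0}-\kappa)\gamma_{n,i}>0\qquad(i\ge1).\tag{2}$$

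Thus every finite set of mappings acts together at all late steps.

Weaker conditions are known for projection methods. For finitely many sets in $\mathbb R^d$, Aharoni and Censor [1] showed that it is enough for each set to receive infinite total weight; see [4] for an extension to cutters. For countably many sets this fails already in the plane, by an example of Combettes [5, Example 4.1]. The classical remedy is to bound the gaps between the uses of each index [3, 5]. Again, every finite set of indices then occurs repeatedly within a bounded number of steps.

Kong, Pajoohesh and Herman [11] proved convergence in $\mathbb R^d$ under a weakened bounded-gap condition. They also showed that infinite total weights suffice if the intersection has an interior point, or if every union of the sets is closed. Eskandari and Moslehian [9] treat countably many subspaces, all but finitely many of which are nested.

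This suggests a question. *Is there a number $k$, depending only on the dimension, such that it is enough to use the mappings together $k$ at a time, whatever happens in between?*

We express this requirement as condition $(\mathrm C_k)$ in Section 3. For example, with viscosity coefficients $1/(n+1)$, it holds if each set of $k$ mappings is used, with weights bounded away from zero, at times $n_1<n_2<\cdots$ satisfying $n_{j+1}/n_j\to1$. The times may depend on the set.

Let $H=\mathbb R^d$ and $m=d-\dim\Omega$. Under Assumption 3.1 below, we prove the following.

* $(\mathrm C_k)$ implies convergence for $k=\max\{1,2m-1\}$.
* For $m\ge2$, it does not imply convergence for any $k<\max\{m+1,2m-2\}$.
* If $d\ge2$ and the equilibrium and fixed point sets are cones with a common vertex, the least $k$ that always works is exactly $\max\{d+1,2d-2\}$.

In infinite dimensions, all the conditions $(\mathrm C_k)$ together are insufficient. We know of no earlier convergence criterion of this kind, even for projections.

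The proof shows that an orbit which fails to converge must wander near a sphere at almost no cost in distance to $\Omega$. Its steps then define half-spaces with a very small intersection, and a Steinitz-type argument selects at most $2m$ of them. The improvements on $2m$ use the fact that the steps are nearly tangent to the sphere.

## 2. Preliminaries

We write $P_S$ for the metric projection onto a closed convex set $S$, and $CB(H)$ for the nonempty closed bounded subsets of $H$ with the Hausdorff metric $\mathcal H$. The nonempty compact subsets of a closed ball in $\mathbb R^d$ form a compact space under $\mathcal H$.

Let $T:H\to CB(H)$ have a nonempty fixed point set $F(T)$. For $\kappa\in[0,1)$, it is *$\kappa$-demicontractive* if

$$\mathcal H(Tx,Tq)^2\le\|x-q\|^2+\kappa\operatorname{dist}(x,Tx)^2\qquad(x\in H,\ q\in F(T)).$$

If also $Tq=\{q\}$ on $F(T)$, expanding $\|y-q\|^2$ gives

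$$2\langle y-x,q-x\rangle\ge(1-\kappa)\|y-x\|^2\qquad(y\in Tx,\ q\in F(T)).\tag{3}$$

Conversely, a point $q$ satisfying all these inequalities is fixed, as one sees by taking $x=q$. Hence $F(T)$ is closed and convex. We call $I-T$ *demiclosed at zero* if $x_j\rightharpoonup x$, $y_j\in Tx_j$ and $x_j-y_j\to0$ imply $x\in F(T)$.

**Lemma 2.1** (Helly; see [6]). *If a family of compact convex subsets of an $a$-dimensional affine space has empty intersection, then so does a subfamily with at most $a+1$ members.*

A set *positively spans* a vector space if its nonnegative combinations fill the space. A finite set does so exactly when it spans linearly and satisfies a linear relation with all coefficients positive. A minimal positively spanning set is a *positive basis*. If $0$ lies in the convex hull of a set of unit vectors, then for some $j\ge1$ there are $j+1$ of them that positively span a $j$-dimensional subspace.

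The next lemma belongs to the classical theory of positive bases [7, 12]. We recall its proof by the method of [13].

**Lemma 2.2.** *A positive basis $B$ of a space of dimension $a\ge3$ has at most $2a$ elements. Up to positive factors, the following hold.*

(i) *If $|B|=2a$, then $B$ consists of a basis and its negative.*

(ii) *If $|B|=2a-1$, then $B=\{b_0\}\cup\{b_i,b_i':1\le i<a\}$, where $b_0,\dots,b_{a-1}$ is a basis and $b_i+b_i'=-\alpha_ib_0$, with $\alpha_i\ge0$ not all zero.*

*Proof.* The nonnegative linear relations on $B$ form a pointed polyhedral cone of dimension $j=|B|-a$, which has at least $j$ facets. On each facet some coefficient vanishes identically. If only one did, the remaining vectors would positively span, contrary to minimality. No coefficient vanishes on two facets. Thus $2j\le|B|$, that is, $j\le a$.

If $j\ge a-1$, then $|B|\le2j+1$. So the cone has exactly $j$ facets and is simplicial. Each of its $j$ generating relations involves two vectors that occur in no other generating relation, and at most one vector is left over. This gives (i) and (ii). □

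## 3. Main results

Except in Theorem 3.2, we take $H=\mathbb R^d$.

**Assumption 3.1.** The set $C$ is nonempty, closed and convex, and $\phi:H\to H$ is a contraction with constant $\tau<1$. Each $T_i:H\to CB(H)$ is $\kappa$-demicontractive, $I-T_i$ is demiclosed at zero, and $T_iq=\{q\}$ on $F_i:=F(T_i)$. The bifunction satisfies:

(A1) $f(x,\cdot)$ is convex for every $x\in H$;

(A2) for $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A3) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ on $H$, for some $c_1,c_2>0$;

(A4) $f(\cdot,y)$ is upper semicontinuous on $C$ for every $y\in C$.

Put $F_0=\{q\in C:f(q,y)\ge0\text{ for all }y\in C\}$ and suppose that $\Omega=\bigcap_{i\ge0}F_i\ne\emptyset$.

For each $n$, the weights $\gamma_{n,i}$ $(i\ge0)$ are nonnegative, finitely many are nonzero, and their sum is $1$. Moreover, $\gamma_{n,0}>0$ and $\liminf_n\gamma_{n,0}>\kappa$. Finally, one of the following holds:

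(V) $\delta_n\in(0,1)$, $\delta_n\to0$, $\sum\delta_n=\infty$ and $0\le\epsilon_n=o(\delta_n)$ (the viscosity case);

(M) $\delta_n=\epsilon_n=0$ for all $n$ (the Mann case).

By Minty's standard argument, $F_0=\{q\in C:f(y,q)\le0\text{ for all }y\in C\}$. So $F_0$ and $\Omega$ are closed and convex.

The following is the algorithm of [15], with zero weights permitted.

**Algorithm 3.1.** Fix $\lambda_1>0$, $\mu,\eta\in(0,1)$, $\xi\in(0,1]$, a summable sequence $\rho_n\ge0$, and $t_0,t_1\in C$. For $n\ge1$ do the following.

**Step 1.** Take $\alpha_n,\beta_n\ge0$ with $\max\{\alpha_n,\beta_n\}\|t_n-t_{n-1}\|\le\epsilon_n$, and set
$$s_n=t_n+\alpha_n(t_n-t_{n-1}),\qquad u_n=t_n+\beta_n(t_n-t_{n-1}).$$

**Step 2.** Let $v_n$ minimize $\lambda_nf(u_n,\cdot)+\frac12\|\cdot-u_n\|^2$ over $C$.

**Step 3.** Take a subgradient $g_n$ of $f(u_n,\cdot)$ at $v_n$ such that
$$C\subset C_n:=\{x:\langle u_n-\lambda_ng_n-v_n,x-v_n\rangle\le0\}.$$
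Let $w_n$ minimize $\xi\lambda_nf(v_n,\cdot)+\frac12\|\cdot-u_n\|^2$ over $C_n$.

**Step 4.** With any $y_{n,i}\in T_iw_n$, set
$$x_n=\gamma_{n,0}w_n+\sum_{i\ge1}\gamma_{n,i}y_{n,i},\quad z_n=(1-\eta)s_n+\eta x_n,\quad t_{n+1}=\delta_n\phi(z_n)+(1-\delta_n)x_n.$$

**Step 5.** Put $r_n=(\|u_n-v_n\|^2+\|w_n-v_n\|^2)^{1/2}$ and $\Delta_n=f(u_n,w_n)-f(u_n,v_n)-f(v_n,w_n)$. Set $\lambda_{n+1}=\min\{\mu r_n^2/(2\Delta_n),\lambda_n+\rho_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n+\rho_n$ otherwise.

An *interval* is a finite set of consecutive integers. For a sequence such as $\{\delta_n\}$, we write $\delta(W)=\sum_{n\in W}\delta_n$.

**Condition $(\mathrm C_k)$.** For each nonempty set $J$ of at most $k$ positive integers, there is an integer lag $L=L(J)\ge0$ such that the numbers

$$\omega_n^J=\min_{i\in J}\ \max_{n\le l\le n+L}\gamma_{l,i}$$

have the following property. In case (M), $\sum_n\omega_n^J=\infty$. In case (V), for every $h>0$,

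$$\lim_{N\to\infty}\inf\{\omega^J(W):W\subset[N,\infty)\text{ an interval},\ \delta(W)\ge h\}=\infty.$$

Condition (2) implies every $(\mathrm C_k)$, with lag zero. A positive lag allows the mappings to be used one at a time.

The first lemma collects what we need from [15, Lemmas 3.1 and 3.2 and the proof of Theorem 3.1].

**Lemma 3.1.** *There is $\theta_0>0$ such that, for all large $n$,*
$$\|w_n-q\|^2\le\|u_n-q\|^2-\theta_0r_n^2\qquad(q\in F_0).$$
*If $n_j\to\infty$, $u_{n_j}\to x$ and $r_{n_j}\to0$, then $x\in F_0$.*

*Proof.* By (A3), $\lambda_n\ge\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$. Since $\lambda_{n+1}\le\lambda_n+\rho_n$, the step sizes have a positive limit. Steps 3 and 5 give, for $y\in C$,
$$\xi\lambda_n\big(f(v_n,y)-f(v_n,w_n)\big)\ge\langle u_n-w_n,y-w_n\rangle,$$
$$\lambda_n\big(f(u_n,w_n)-f(u_n,v_n)\big)\ge\langle u_n-v_n,w_n-v_n\rangle,\qquad 2\lambda_{n+1}\Delta_n\le\mu r_n^2.$$
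Consequently,
$$\xi\lambda_nf(v_n,y)\ge\langle u_n-w_n,y-w_n\rangle+\xi\langle u_n-v_n,w_n-v_n\rangle-\frac{\xi\mu\lambda_n}{2\lambda_{n+1}}r_n^2.$$
The second assertion follows from (A4). For the first, take $y=q$, use $f(v_n,q)\le0$, and expand the inner products to obtain
$$\|w_n-q\|^2\le\|u_n-q\|^2-\xi(1-\mu\lambda_n/\lambda_{n+1})r_n^2.\qquad\square$$

We split $x_n-u_n$ into pieces $\sigma_{n,i}$ with base points $b_{n,i}$:
$$\sigma_{n,0}=w_n-u_n,\quad b_{n,0}=u_n;\qquad \sigma_{n,i}=\gamma_{n,i}(y_{n,i}-w_n),\quad b_{n,i}=w_n\quad(i\ge1).$$
Fix $p_0$ in the relative interior of $\Omega$, let $M=\operatorname{span}(\Omega-p_0)$, and put
$$\ell_{n,i}(q)=\langle\sigma_{n,i},q-b_{n,i}\rangle,\qquad E_{n,i}=\ell_{n,i}(p_0),\qquad E_n=\sum_{i\ge0}E_{n,i}.$$

**Lemma 3.2.** *The sequence $\{t_n\}$ is bounded. There are positive constants $K$ and $K_q$ $(q\in\Omega)$ such that the following hold once finitely many indices $n$ are discarded.*

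(i) *$\ell_{n,i}\ge0$ on $F_i$. Both $\|\sigma_{n,i}\|^2$ and $\|P_M\sigma_{n,i}\|$ are at most $KE_{n,i}$, and $\ell_{n,i}(q)\le K_qE_{n,i}$ for $q\in\Omega$.*

(ii) *The points $u_n,w_n,t_{n+1}$ lie within $K(\delta_n+\sqrt{E_n})$ of $t_n$, and*
$$r_n^2+\sum_{i\ge1}\gamma_{n,i}\|y_{n,i}-w_n\|^2\le KE_n,\qquad\Big\|t_{n+1}-t_n-\sum_{i\ge0}\sigma_{n,i}\Big\|\le K\delta_n.$$

(iii) *For every interval $V$, $E(V)\le K(1+\delta(V))$. For $q\in\Omega$, the oscillation of $\|t_n-q\|^2$ on $V$ is at most $K_q(\delta(V)+E(V))$.*

*Proof.* Lemma 3.1 and (3) give, on $F_0$ and $F_i$ respectively,
$$2\ell_{n,0}\ge\|w_n-u_n\|^2+\theta_0r_n^2,\qquad 2\ell_{n,i}\ge(1-\kappa)\gamma_{n,i}\|y_{n,i}-w_n\|^2.\tag{4}$$
Each $\ell_{n,i}$ is affine and is nonnegative on a fixed ball of $p_0+M$ centred at $p_0$. This bounds $\|P_M\sigma_{n,i}\|$ by a multiple of $E_{n,i}$, and (i) follows.

Let $q\in\Omega$ and $\Lambda_n=\sum_{i\ge0}\ell_{n,i}(q)$. Then
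$$\|u_n-q\|^2-\|x_n-q\|^2=2\Lambda_n-\|w_n-u_n\|^2-\|x_n-w_n\|^2.$$
We have $\|w_n-u_n\|^2\le2r_n^2$ and $\|x_n-w_n\|^2\le(1-\gamma_{n,0})\sum_{i\ge1}\gamma_{n,i}\|y_{n,i}-w_n\|^2$. By (4) and $\liminf\gamma_{n,0}>\kappa$, there is $\theta>0$ such that, for large $n$ and all $q\in\Omega$,
$$\theta\Lambda_n\le\|u_n-q\|^2-\|x_n-q\|^2\le2\Lambda_n.\tag{5}$$
Hence $\|x_n-q\|$ and $\|z_n-q\|$ are at most $\|t_n-q\|+\epsilon_n$, and
$$\|t_{n+1}-q\|\le(1-(1-\tau)\delta_n)\|t_n-q\|+\epsilon_n+\delta_n\|\phi(q)-q\|.$$
So $\{t_n\}$ is bounded, and $\|u_n-t_n\|+\|t_{n+1}-x_n\|=O(\delta_n)$. Together with (4), this gives (ii). Summing (5) gives (iii). □

The next two lemmas are purely geometric. Let $A$ be a Euclidean space of dimension $a\ge1$, let $X\subset A\setminus\{0\}$ be compact, and let $Y\subset A$. Consider two properties:

(P1) $\sup_{y\in Y}\langle y,q\rangle=\infty$ for every nonzero $q\in A$;

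(P2) for every $q\in X$ there are $y_j\in Y$ with $\langle y_j,q\rangle\to\infty$ and $\langle y_j,q\rangle/\|y_j\|\to0$.

We say that $y$ *cuts* $q$ if $\langle y,q\rangle>1$. The first assertion below is a form of the quantitative Steinitz theorem [2, 14]. We prove it because the second needs a refinement of it.

**Lemma 3.3.** *Under (P1), at most $2a$ members of $Y$ suffice to cut all points of $X$. Under (P1) and (P2), at most $2a-1$ suffice.*

*Proof.* For closed $S\subset A$, let $\chi(S)$ be the least number of members of $Y$ needed to cut all points of $S\cap X$. We use the following rule.

(R) *Let $y_j\in Y$. Suppose that $S'$ is closed and contains every limit of points $q_j\in S\cap X$ with $\langle y_j,q_j\rangle\le1$, taken along any subsequence. Then $\chi(S)\le1+\chi(S')$.*

Indeed, the vectors that cut $S'\cap X$ also cut an open neighbourhood of it. By compactness, $y_j$ cuts the rest of $S\cap X$ when $j$ is large.

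For a nonzero subspace $W$, let $D(W)$ be the compact set of limits of $P_Wy_j/\|P_Wy_j\|$, where $y_j\in Y$ and $\|P_Wy_j\|\to\infty$. By (R),
$$\chi(S)\le1+\chi(S\cap\{\langle v,\cdot\rangle\le0\})\qquad(S\subset W,\ v\in D(W)).\tag{6}$$
By (P1), each $q\in W$ satisfies $\langle v,q\rangle\ge0$ for some $v\in D(W)$. Hence $0\in\operatorname{conv}D(W)$. Choose $s+1$ members of $D(W)$ that positively span a subspace of dimension $s\ge1$, and let $W'$ be its orthogonal complement in $W$. Then
$$\chi(W)\le s+1+\chi(W').\tag{7}$$
When $s=1$, we denote the two vectors by $\pm v_0$.

Write $b=\dim W$ and $W_v=\{q\in W:\langle v,q\rangle\le0\}$. We claim that
$$\chi(W)\le2b,\qquad\chi(W_v)\le2b-1\quad(0\ne v\in W).\tag{8}$$
We argue by induction on $b$, starting from $\chi(\{0\})=0$. The first bound follows from (7), which even gives $\chi(W)\le2b-1$ if $s\ge2$. So for the second bound we may take $s=1$. If $v$ is parallel to $v_0$, one use of (6) reduces $W_v$ to $W'$. Otherwise, two uses reduce it to a half-space of $W'$. This proves (8), and with it the first assertion.

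Call $W$ *good* if every $q\in X\cap W$ admits $y_j\in Y$ with $\langle y_j,q\rangle\to\infty$ and $\langle y_j,q\rangle/\|P_Wy_j\|\to0$. We show by induction that $\chi(W)\le2b-1$ for good $W$. A good line misses $X$. So let $b\ge2$; as before, we may take $s=1$. If $W'$ is good, apply (7).

Otherwise, choose $q\in X\cap W'$ at which goodness of $W'$ fails, and let $y_j$ be the sequence given by goodness of $W$ at $q$. Then $y_j'=P_{W'}y_j$ satisfies
$$\|y_j'\|\to\infty,\qquad\|y_j'\|=O(\langle y_j,q\rangle)=o(\|P_Wy_j\|).$$
After passing to a subsequence and possibly replacing $v_0$ by $-v_0$, we have
$$P_Wy_j=R_jv_0+y_j',\qquad R_j/\|y_j'\|\to+\infty,\qquad y_j'/\|y_j'\|\to v'.$$
Suppose that $q_j\in W_{-v_0}\cap X$ and $\langle y_j,q_j\rangle\le1$. Dividing by $R_j$ gives $\langle v_0,q_j\rangle\to0$. Dropping the nonnegative term $R_j\langle v_0,q_j\rangle$ and dividing by $\|y_j'\|$ gives $\limsup\langle v',q_j\rangle\le0$. Thus (6), (R) and (8) yield
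$$\chi(W)\le1+\chi(W_{-v_0})\le2+\chi(W'_{v'})\le2b-1.$$
Property (P2) says that $A$ is good, which finishes the proof. □

For homogeneous inequalities, one more vector can be saved.

**Lemma 3.4.** *Let $a\ge3$ and assume (P1) and (P2). There is a set of at most $2a-2$ members of $Y$ such that each $q\in X$ has positive inner product with one of them.*

*Proof.* Suppose not, and let $N$ be the closure of the set of nonnegative multiples of members of $Y$. By compactness of $X$,

$(*)$ for any $2a-2$ or fewer members of $N$, some $q\in X$ has nonpositive inner product with all of them.

In particular, no $2a-2$ members of $N$ positively span $A$. By (P1), $N$ itself does.

*Claim 1. There is a basis $e_0,\dots,e_{a-1}$ with $-e_0\in N$ and $e_0\pm e_i\in N$ for $1\le i<a$.*

A positive basis in $N$ has $2a-1$ or $2a$ elements. In the second case it consists of a basis and its negative. By (P2), $N$ contains infinitely many directions, so some $y\in N$ has $s\ge2$ nonzero coordinates in this basis. Replace the $s$ signed basis vectors that match these coordinates by $y$. The resulting set still positively spans. So $N$ always contains a positive basis with $2a-1$ elements.

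Choose such a basis $B$ with the fewest pairs of oppositely directed vectors, and write it as in Lemma 2.2(ii). Suppose that $\alpha_i=0$. Then $B'=B\setminus\{b_i,b_i'\}$ positively spans a hyperplane. Applying $(*)$ to $B'\cup\{b_i'\}$ gives $q\in X$ orthogonal to this hyperplane, with $\langle b_i,q\rangle>0$. By (P2), some $y\in N$ not parallel to $b_i$ has $\langle y,q\rangle>0$. Replacing $b_i$ by $y$ gives a positive basis with fewer opposite pairs, a contradiction.

Thus every $\alpha_i$ is positive. Rescale so that $\alpha_i=2$, and put $e_0=-b_0$ and $e_i=(b_i-b_i')/2$.

*Claim 2. Every member of $N$ lies in one of the planes $\operatorname{span}\{e_0,e_i\}$.*

Otherwise, after renumbering the $e_i$ $(i\ge1)$ and changing their signs, $N$ contains $y=\beta_0e_0+\dots+\beta_se_s$ with $s\ge2$ and $\beta_1,\dots,\beta_s>0$. The $2a-s-1$ vectors
$$y,\qquad e_0-e_i\quad(1\le i\le s),\qquad e_0\pm e_i\quad(i>s)$$
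positively span $A$ modulo $\mathbb Re_0$. Their positive hull contains $\beta e_0$, where $\beta=\beta_0+\dots+\beta_s$, and it contains $e_0$ if $s<a-1$. Adding both $-e_0$ and $e_0+e_1$ makes them positively span $A$. One of these two vectors is enough if $\beta\ne0$ or $s<a-1$. This contradicts $(*)$ unless $s=2$, $a=3$ and $\beta=0$.

In that case put $b=e_0-e_1$ and $b'=e_0-e_2$. Then $y=-\beta_1b-\beta_2b'$, so $y,b,b'$ positively span a plane $\Pi$. Also, $2e_0-b$ and $2e_0-b'$ belong to $N$. Applying $(*)$ to $y,b,b',2e_0-b$ gives $q\in X$ with $q\perp\Pi$ and $\langle e_0,q\rangle<0$. By (P2), $N$ contains unit vectors $v_j-2\varepsilon_je_0$ with $v_j\in\Pi$ and $0<\varepsilon_j\to0$.

The points $v_j-\varepsilon_jb$ and $v_j-\varepsilon_jb'$ have norms tending to $1$. Their difference tends to zero and is parallel to none of $y,b,b'$. So for large $j$ one of them, say $v=v_j-\varepsilon_jb$, lies on none of the lines $\mathbb Ry,\mathbb Rb,\mathbb Rb'$. Then $v$ and two of $y,b,b'$ positively span $\Pi$. Moreover, $v$ is a positive combination of $v_j-2\varepsilon_je_0$ and $2e_0-b$, which lie on opposite sides of $\Pi$. Hence four members of $N$ positively span $A$, contradicting $(*)$.

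*End of the proof.* Put $s_i^\pm=\inf\{s:se_0\pm e_i\in N\}\le1$. If $s_i^++s_i^-<0$, two vectors in the $i$th plane and the vectors $e_0\pm e_j$ $(j\ne i)$ would positively span $A$. Hence $s_i^++s_i^-\ge0$. The infima are therefore finite, and $g_i^\pm=s_i^\pm e_0\pm e_i$ belong to $N$. Consider the $2a-2$ inequalities
$$\langle g_i^\pm,q\rangle\le0\qquad(1\le i<a).\tag{9}$$
By Claim 2, each member of $N$ outside $\mathbb Re_0$ is a positive multiple of some $g_i^\pm+te_0$ with $t\ge0$. Hence (P2) fails at any solution of (9) with $\langle e_0,q\rangle<0$. The only solution with $\langle e_0,q\rangle=0$ is zero. Thus
$$\text{every solution of (9) in }X\text{ has }\langle e_0,q\rangle>0.\tag{10}$$

By $(*)$, there is such a solution $q$. Adding the inequalities in pairs shows that $g_i^-=-g_i^+$ and $\langle g_i^\pm,q\rangle=0$ for every $i$. By (P2) at $q$, there are $g\in\{g_i^\pm\}$ and $0<\varepsilon_j\to0$ with $g+\varepsilon_je_0\in N$.

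Replace $g$ by this vector in (9). The new system has a solution $q_j\in X$, by $(*)$. It still contains the inequality for $-g$, so $\langle e_0,q_j\rangle\le0$. A cluster point of $\{q_j\}$ contradicts (10). □

We return to the algorithm. Put $m=d-\dim\Omega$. We shall assume that

$$\begin{aligned}&k\ge\max\{1,2m-1\},\quad\text{or}\\&d\ge3,\ k\ge2d-2,\text{ and }F_0,F_1,\dots\text{ are cones with a common vertex.}\end{aligned}\tag{11}$$

**Lemma 3.5.** *Assume (11), and fix a lag for each $J$. Let $V_j$ be intervals with $\min V_j\to\infty$ and $\delta(V_j)+E(V_j)\to0$. Let $W_j,W_j'\subset V_j$ be intervals, with $W_j$ preceding $W_j'$. Suppose that $\omega^J(W_j)\to\infty$ whenever $1\le|J|\le k$, and that $\{t_n:n\in W_j\}$ and $\{t_n:n\in W_j'\}$ have the same Hausdorff limit $X$. Then $X$ is a single point of $\Omega$.*

*Proof.* By Lemma 3.2(ii), the steps on $V_j$ and the numbers $r_n$ tend to zero uniformly. So $X$ is connected, and $X\subset F_0$ by Lemma 3.1. By Lemma 3.2(iii), each point of $\Omega$ is equidistant from all points of $X$. We first show that
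$$X\cap\bigcap_{i\in J}F_i\ne\emptyset\qquad(1\le|J|\le k).\tag{12}$$
For $i\in J$, choose $l(n,i)\in[n,n+L]$ with $\gamma_{l(n,i),i}\ge\omega_n^J$. Summing over $W_j$ without its last $L$ elements gives
$$\sum_n\omega_n^J\sum_{i\in J}\|y_{l(n,i),i}-w_{l(n,i)}\|^2\le(L+1)KE(V_j)\to0.$$
The sum of the weights $\omega_n^J$ tends to infinity. Hence the inner sum tends to zero at suitable indices $n_j$. Along a subsequence, $t_{n_j}$ and all the points $w_{l(n_j,i)}$ converge to one point of $X$. Demiclosedness gives (12).

If $X$ is a single point, (12) shows that it lies in $\Omega$. Suppose it is not. Let $A$ be its affine hull and $a=\dim A$. Since $X$ is connected and lies on a sphere, $a\ge2$. Equidistance shows that $A$ is orthogonal to $M$, so $a\le m$. In both cases of (11), it follows that $k\ge a+1$.

The point $o=P_Ap_0$ is the only point of $A$ equidistant from all points of $X$, and $o\notin X$. If $o\notin\Omega$, then $\Omega$ misses $\operatorname{conv}X$, which lies in $F_0$. Lemma 2.1, applied to the sets $F_i\cap\operatorname{conv}X$ $(i\ge1)$, would contradict (12). So $o\in\Omega$. We take $o$ as the origin and define
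$$Y=\Big\{-\frac{P_A\sigma_{n,i}}{K_oE_{n,i}}:\ n\text{ as in Lemma 3.2},\ i\ge0,\ E_{n,i}>0\Big\}.$$
Note that $\sigma_{n,i}=0$ when $E_{n,i}=0$. For every $q$,
$$-\langle\sigma_{n,i},q\rangle=\ell_{n,i}(o)-\ell_{n,i}(q)\le K_oE_{n,i}-\ell_{n,i}(q).\tag{13}$$
Thus a member of $Y$ with index $i$ cuts no point of $F_i\cap A$. By (12) and $X\subset F_0$,
$$\text{no }k\text{ members of }Y\text{ cut all points of }X.\tag{14}$$

*Property (P1) holds.* Given a nonzero $q\in A$, choose $x,x'\in X$ with $\langle x'-x,q\rangle<0$. Take $n_j\in W_j$ and $l_j\in W_j'$ with $t_{n_j}\to x$ and $t_{l_j}\to x'$. By Lemma 3.2(ii),
$$\sum_{n_j\le n<l_j}\ \sum_{i\ge0}\langle\sigma_{n,i},q\rangle\to\langle x'-x,q\rangle<0.$$
The corresponding sum of the $E_{n,i}$ tends to zero. Hence $\langle y,q\rangle$ is unbounded above on $Y$.

If $a<m$, then $2a\le k$, and Lemma 3.3 contradicts (14). So $a=m$ and $H=A\oplus M$.

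*Property (P2) holds.* Let $q\in X$ and $0<\varepsilon<\max_{x\in X}\|x-q\|$. Choose $n_j\in W_j$ with $t_{n_j}\to q$. Let $l_j$ be the first later index with $\|t_{l_j}-q\|\ge\varepsilon$. For large $j$ it exists and lies in $V_j$, because the iterates on $W_j'$ approach all of $X$. We have $\|t_{l_j}-q\|\to\varepsilon$ and, by Lemma 3.2(iii), $\|t_{l_j}\|\to\|q\|$. Hence
$$\langle t_{l_j}-t_{n_j},q\rangle\to-\varepsilon^2/2.$$
As above, there are $y\in Y$ with $\langle y,q\rangle$ arbitrarily large, and now their base points lie within $2\varepsilon$ of $q$. For the corresponding pieces,
$$|\ell_{n,i}(q)|\le2\varepsilon\|\sigma_{n,i}\|\le2\varepsilon(\|P_A\sigma_{n,i}\|+KE_{n,i}).$$
So (13) gives $\langle y,q\rangle\le1+2\varepsilon(\|y\|+K/K_o)$. Since $\varepsilon$ can be arbitrarily small, (P2) follows.

If $k\ge2m-1$, Lemma 3.3 again contradicts (14). Otherwise the second case of (11) holds and $a=m=d$. Then $\Omega=\{o\}$, so $o$ is the common vertex. Since $\ell_{n,i}\ge0$ on the cone $F_i$, its linear part is nonnegative there too. Thus members of $Y$ with index $i$ satisfy $\langle y,\cdot\rangle\le0$ on $F_i$. Now (12) contradicts Lemma 3.4. □

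**Theorem 3.1.** *Let $H=\mathbb R^d$ and let Assumption 3.1 hold. Suppose that the weights satisfy $(\mathrm C_k)$ with $k$ as in (11); in particular, $k=2d-1$ is always allowed. In case (M), the sequence $\{t_n\}$ of Algorithm 3.1 converges to a point of $\Omega$. In case (V), it converges to the unique point $p$ with $p=P_\Omega\phi(p)$.*

*Proof.* Enumerate the sets $J$ with $1\le|J|\le k$.

*Case (M).* By Lemma 3.2(iii), $\sum E_n<\infty$. Let $X$ be the set of cluster points of $\{t_n\}$. Choose consecutive intervals $W_j,W_j'\subset[j,\infty)$ so long that the iterates on each come within $1/j$ of every point of $X$, and $\omega^J(W_j)\ge j$ for the first $j$ sets $J$. Lemma 3.5, with $V_j=W_j\cup W_j'$, gives the result.

*Case (V).* We claim that for every $\varepsilon>0$ there is $\zeta\in(0,1)$ with the following property. For each $h\in(0,\zeta)$, all sufficiently late intervals $V$ satisfy
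$$h\le\delta(V)\le3h,\quad E(V)\le\zeta\quad\Longrightarrow\quad\max_{n\in V}\operatorname{dist}(t_n,\Omega)\le\varepsilon.\tag{15}$$

Otherwise, for each $j\ge2$ there is $h_j<1/j$ such that (15) fails, with $\zeta=1/j$, on arbitrarily late intervals. Choose such an interval $V_j\subset[j,\infty)$. If it is late enough, it contains $j$ disjoint intervals $W$ with $\delta(W)\ge h_j/(2j)$. By $(\mathrm C_k)$, we may also require $\omega^J(W)\ge j$ for each of them and for the first $j$ sets $J$.

By compactness in the Hausdorff metric, we can select two of these intervals so that the distance between their sets of iterates tends to zero as $j\to\infty$. Along a subsequence, both sets have the same limit. By Lemma 3.5, this limit is a point $x\in\Omega$. Lemma 3.2(iii) then gives $\max_{n\in V_j}\|t_n-x\|\to0$, a contradiction. This proves the claim.

Fix $S\ge1$, and let $U$ be a late interval with $S\le\delta(U)\le S+1$. Partition it into intervals $V$ with $h\le\delta(V)\le3h$. By Lemma 3.2(iii), at most $K(S+2)/\zeta$ of them have $E(V)>\zeta$. With $R=\sup_n\|t_n-p\|$, we get
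$$\sum_{n\in U}\delta_n\operatorname{dist}(t_n,\Omega)\le\varepsilon(S+1)+3hRK(S+2)/\zeta.$$
Choosing first $\varepsilon$ and then $h$ small, we see that this sum tends to zero as $\min U\to\infty$.

By (5), the vector $t_{n+1}-p-\delta_n(\phi(p)-p)$ has norm at most $(1-(1-\tau)\delta_n)\|t_n-p\|+\epsilon_n$. Also, $\operatorname{dist}(t_{n+1},\Omega)\le\operatorname{dist}(t_n,\Omega)+O(\delta_n)$. The definition of $p$ gives
$$\langle\phi(p)-p,t-p\rangle\le\|\phi(p)-p\|\operatorname{dist}(t,\Omega)\qquad(t\in H).$$
Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we obtain
$$\|t_{n+1}-p\|^2\le(1-(1-\tau)\delta_n)\|t_n-p\|^2+2\delta_n\|\phi(p)-p\|\operatorname{dist}(t_n,\Omega)+o(\delta_n).$$
Every large $n$ is the last element of an interval $U$ as above, and $\min U\to\infty$ with $n$. Iterating over $U$ gives $\limsup\|t_n-p\|^2\le R^2e^{-(1-\tau)S}$. Since $S$ is arbitrary, $t_n\to p$. □

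We now give the lower bounds. Turning a vector slowly by projections is a known device; see [5, Example 4.1] and [11, Section 2.1]. We use it on a union of circles chosen so that large subfamilies of the half-spaces still meet on the circles.

**Theorem 3.2.** *Let $H$ be a real Hilbert space, let $m$ be an integer with $2\le m\le\dim H$, and put $k=\max\{m,2m-3\}$. Let $\{\delta_n\}$ be any sequence as in (V) or (M). Take $C=H$, $f=0$ and $\alpha_n=\beta_n=0$. There exist half-spaces $F_i$ whose boundaries contain $0$, a constant mapping $\phi$, starting points and weights such that, for the nonexpansive mappings $T_i=2P_{F_i}-I$:*

(i) *$\Omega$ is a subspace of codimension $m$;*

(ii) *$\gamma_{n,0}\ge1/2$, $\gamma_{n,i}=0$ for $i>n$, and $(\mathrm C_k)$ holds with lag zero;*

(iii) *$\{t_n\}$ does not converge weakly.*

*If $\dim H=\infty$, there is such an example, with $\Omega$ of infinite codimension, that satisfies $(\mathrm C_k)$ for every $k$.*

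*Proof.* Take orthonormal vectors $e_0,\dots,e_{m-1}$. Let $X$ be the union of the unit circles of the planes $\Pi_i=\operatorname{span}\{e_0,e_i\}$, $1\le i<m$. We use only half-spaces $\{\langle v,\cdot\rangle\le0\}$ whose normal $v$ lies in one of these planes.

Any $k$ such half-spaces have a common point in $X$. For $m=2$, two half-planes with $0$ on their boundaries share a ray. For $m\ge3$, assign each of the $2m-3$ normals to a plane containing it. Some plane $\Pi_i$ receives at most one normal, and all the other normals are orthogonal to $e_i$. So $e_i$ or $-e_i$ is a common point.

For the last assertion of the theorem, use an infinite orthonormal sequence instead. Then any finitely many of the half-spaces contain some $e_i$.

Here $w_n=t_n$. A *block step* with a finite index set $J$ has $\gamma_{n,0}=1/2$ and $\gamma_{n,i}=1/(2|J|)$ for $i\in J$. It gives $x_n=|J|^{-1}\sum_{i\in J}P_{F_i}t_n$, a nonexpansive function of $t_n$.

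Let $x\in\Pi_i$ make a nonzero acute angle with a unit vector $x'\in\Pi_i$. Projection onto the half-space with normal $x-\langle x,x'\rangle x'$ takes $x$ to $\langle x,x'\rangle x'$. Since $\cos^N(\vartheta/N)\to1$ as $N\to\infty$, such turns can follow any finite route of arcs in $X$ with arbitrarily small loss of norm.

Put $\zeta_s=2^{-s-2}$. For $s=1,2,\dots$ we construct a finite list of block steps, called *tour $s$*.

* Its route starts and ends at $e_0$ and goes round every circle. In the infinite case, it goes round at least the first $s$ circles.
* Each turn introduces one new half-space, which receives the next index.
* For every nonempty set $J$ of at most $k$ indices from earlier tours, the route stops at a common point of those half-spaces and performs the block step $J$. This step does not move the point. In the infinite case, we use all nonempty sets of earlier indices.

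We make the turns so small that the tour, applied to $e_0$, passes within $\zeta_s$ of $-e_0$ and ends within $\zeta_s$ of $e_0$. Let $N_s$ be its number of steps. The normals used in going round a circle positively span its plane. So $\Omega$ is the orthogonal complement of the vectors $e_i$, which proves (i). Set $t_0=t_1=e_0$ and $\phi\equiv e_0$.

In case (M), run the tours in succession. Then (ii) holds. By nonexpansiveness, each tour begins within $\sum\zeta_s=1/4$ of $e_0$.

In case (V), call a step with $\gamma_{n,0}=1$ *idle*. Tour $s$ is *available* at time $n$ if
$$N_1+\dots+N_s\le n,\qquad 2N_s\sup_{l\ge n}\delta_l\le\zeta_s.$$
Stay idle until tour 1 is available. From then on, repeat the following cycle: run the available tour with the largest number $s$, and then stay idle until the sum of the $\delta_n$ over these idle steps first reaches $1/s$.

The numbers $s$ tend to infinity, and the sums of the $\delta_n$ over the cycles tend to zero. Each relevant set $J$ occurs as a block in every late cycle. This proves (ii).

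The iterates stay in the unit ball, so the viscosity term changes each step by at most $2\delta_n$. Its total effect during a tour is therefore at most $\zeta_s$. If a cycle begins within $1/2$ of $e_0$, it ends within
$$e^{-1/s}(1/2+2\zeta_s)\le1/2$$
of $e_0$.

In both cases, then, every tour begins within $1/2$ of $e_0$ and passes within $1/2+2\zeta_s\le3/4$ of $-e_0$. So $\langle t_n,e_0\rangle$ is at least $1/2$ infinitely often and at most $-1/4$ infinitely often. This proves (iii). □

**Corollary 3.1.** *Let $F_1,F_2,\dots\subset\mathbb R^d$ be closed convex sets with a common point, and let $t_{n+1}=P_{F_{i(n)}}t_n$. Suppose that each set $J$ of at most $2d-1$ indices admits an $L$ such that*
$$J\subset\{i(n),\dots,i(n+L)\}\quad\text{for infinitely many }n.$$
*Then $\{t_n\}$ converges to a point of $\bigcap_iF_i$. For $d\ge2$ and cones with a common vertex, the least number that can replace $2d-1$ is $\max\{d+1,2d-2\}$.*

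*Proof.* Apply Theorem 3.1 in case (M), with $C=H$, $f=0$, $T_i=2P_{F_i}-I$ and $\gamma_{n,0}=\gamma_{n,i(n)}=1/2$. For the lower bound, take $m=d$ in Theorem 3.2 and perform the projections of each block one after another. The point lies in all the sets of the block, so it still does not move. □

**Remark 3.1.** On the class of problems with $m\le1$, condition $(\mathrm C_1)$ is necessary as well as sufficient for the conclusion of Theorem 3.1. Fix $i$ and a unit vector $e$. Let $T_i=P_{e^\perp}$ and let the other mappings be the identity. Take $C=H$, $f=0$, $\phi\equiv e$, $t_0=t_1=e$ and no inertia. Then $t_n=a_ne$, where
$$a_{n+1}=\delta_n+(1-\delta_n)(1-\gamma_{n,i})a_n.$$
Suppose that $a_n\to0$. In case (M), this forces $\sum_n\gamma_{n,i}=\infty$. In case (V), for each $\varepsilon>0$, summing over a sufficiently late interval $W$ gives $(1-\varepsilon)\delta(W)\le\varepsilon(1+\sum_{n\in W}\gamma_{n,i})$. This is $(\mathrm C_1)$ for $J=\{i\}$. For the Mann case with continuous mappings and a finite family, compare [4]; for background on such methods, see [8].

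## 4. Conclusion

In $\mathbb R^d$, under Assumption 3.1, condition (2) can be replaced by a condition on sets of at most $2d-1$ mappings. Smaller sets suffice when the solution set has larger dimension, and no condition $(\mathrm C_k)$ suffices in infinite dimensions. For cones with a common vertex and $d\ge2$, the exact size is $\max\{d+1,2d-2\}$.

For general problems whose solution set has codimension $m$, the exact size is $1$ if $m\le1$ and $3$ if $m=2$. For $m\ge3$ it is either $2m-2$ or $2m-1$. We have not determined which.
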